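# Sharp Estimates of the Error of $\ell_q$ Minimization for Compressible Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $0<q<1$, no positive bound on $\delta_{2k}$ gives equality constrained $\ell_q$ minimization the $\ell_2/\ell_1$ error estimate of $\ell_1$ minimization with a dimension-free constant. Consider matrices with $m$ rows and $\delta_{2k}\le\delta$, where $\delta$ is below the threshold for exact recovery. We prove that the best constant is asymptotic to $\Gamma\,(m/k)^{1/q-1}$ as $k$ and $m/k$ tend to infinity, and we determine $\Gamma=\Gamma(q,\delta)$. We also construct random matrices with the optimal order of rows for which $\ell_q$ minimization loses a power of $\log(n/m)$ on each fixed signal decaying like $j^{-1/p}$, $q<p<1$.

## 1 Introduction

A basic task in compressed sensing is to approximate $\mathbf x\in\mathbb R^n$ from $\Phi\mathbf x$, where $\Phi$ is a real $m\times n$ matrix with $m<n$. For $0<q\le1$, let $\mathbf x^q$ denote any global minimizer of

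$$\min\{\|\mathbf z\|_q^q:\ \Phi\mathbf z=\Phi\mathbf x\}.\tag{1}$$

Its error is compared with $\sigma_k(\mathbf x)_p=\|\mathbf x-\mathbf x_T\|_p$, where $T$ indexes the $k$ entries of $\mathbf x$ of largest modulus. The usual hypothesis on $\Phi$ involves the following quantity.

**Definition 1** *The restricted isometry constant $\delta_k=\delta_k(\Phi)$ is the least $\delta\ge0$ such that $(1-\delta)\|\mathbf z\|_2^2\le\|\Phi\mathbf z\|_2^2\le(1+\delta)\|\mathbf z\|_2^2$ whenever $\mathbf z$ has at most $k$ nonzero entries.*

For $q=1$, Candès [3] proved the next estimate when $\delta_{2k}<\sqrt2-1$, and Cai and Zhang [2] obtained the optimal range.

**Theorem 1** *If $\delta_{2k}<1/\sqrt2$, there is a constant $C_0$, depending only on $\delta_{2k}$, such that for all $\mathbf x$*

$$\|\mathbf x-\mathbf x^1\|_2\le C_0k^{-1/2}\sigma_k(\mathbf x)_1.\tag{2}$$

Following Foucart and Lai [6], Lai and Liu [11] used small exponents to relax the conditions then known for (2).

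**Theorem 2 (Lai and Liu)** *If $\delta_{2k}<1/2$ and $q$ is sufficiently small, then $\|\mathbf x-\mathbf x^q\|_q\le C_q\sigma_k(\mathbf x)_q$ for all $\mathbf x$, with $C_q$ depending only on $q$ and $\delta_{2k}$.*

The hypothesis of Theorem 2 is now well understood. Hsia and Sheu [10] allowed $q\le0.9181$, and Sun [13] showed that $\delta_{2k}<1$ suffices for small $q$. Zhang and Li [16] proved stable recovery when $\delta_{2k}$ is below a threshold that can be written as

$$\delta^*(q)=\min_{b\ge1}\frac{b^2+1}{b^2+2b^q-1}\ \ge\ \frac1{\sqrt2}.$$

Above this threshold, exact recovery can fail for large $k$, by examples of Davies and Gribonval [4].

We ask how far the *conclusion* of Theorem 2 can be improved. Its tail $\sigma_k(\mathbf x)_q$ can be much larger than $k^{1/q-1}\sigma_k(\mathbf x)_1$, so it does not yield (2). There are reasons to expect (2) for $\mathbf x^q$ nevertheless. Uniform exact recovery can only improve as $q$ decreases [9]. For Gaussian matrices, Saab and Yılmaz [12] even bound the error for each fixed $\mathbf x$ by a multiple of $\sigma_k(\mathbf x)_2$, with high probability.

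The negative results known to us do not address this question. Those of Davies and Gribonval [5] measure the tail in $\ell_q$. Those of Wang, Xu and Tang [14] concern sparse vectors beyond the range of uniform recovery.

For $q\le p\le1$, let $K_{p,q}(k,m,\delta)$ be the least constant $K\ge0$ such that

$$\|\mathbf x-\mathbf x^q\|_2\le K\,k^{1/2-1/p}\sigma_k(\mathbf x)_p\tag{3}$$

for all matrices with $m$ rows and $\delta_{2k}\le\delta$, all $\mathbf x$, and all minimizers. The case $p=1$ is the analogue of (2). For $0<\delta<\delta^*(q)$, put

$$\nu(b)=\frac{1+\delta+(1-\delta)b^2}{2\delta},\qquad 
\Gamma=\max_{b\ge1}\frac{(b^2+\nu(b))^{1/2}}{(\nu(b)-b^q)^{1/q}}.\tag{4}$$

The condition $\delta<\delta^*(q)$ says exactly that $\nu(b)>b^q$ for all $b\ge1$. The quotient tends to zero at infinity, so the maximum exists. Our main result is the following.

**Theorem 3** *Let $0<q<1$ and $0<\delta<\delta^*(q)$. There is $C=C(q,\delta)$ such that for all $p\in(q,1]$ and all $k,m\ge1$,*

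$$\frac{k}{k+C}\,\Gamma^q\Big(\frac mk\Big)^{1-q/p}-C\ \le\ K_{p,q}(k,m,\delta)^q\ \le\ \Gamma^q\Big(\frac mk\Big)^{1-q/p}+C.\tag{5}$$

*Thus, for fixed $p$, $K_{p,q}(k,m,\delta)\sim\Gamma\,(m/k)^{1/q-1/p}$ as $k\to\infty$ and $m/k\to\infty$. If $q\le2(1-\delta)/(1+\delta)$, then*

$$\Gamma=\sqrt{\frac{1+\delta}{\delta}}\ \Big(\frac{\delta}{1-\delta}\Big)^{1/q}.\tag{6}$$

So the tail exponent $q$ cannot be replaced by any $p\in(q,1]$ with a dimension-free constant, however small $\delta$ is. At the value $\delta=1/2$ of [11], and for $q\le2/3$, the best constant in the analogue of (2) is asymptotic to $\sqrt3\,(m/k)^{1/q-1}$.

The growth in $m$ suggests that additional measurements can be harmful. This is true for every starting matrix. Define

$$R_q(\Phi)=\max_{0\ne h\in\operatorname{Null}(\Phi)}\frac{\|h\|_2}{\|h\|_q},\qquad 
\operatorname{Err}_{p,q}(\Phi)=\sup_{\|\mathbf x\|_p\le1}\|\mathbf x-\mathbf x^q\|_2,$$

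where the supremum includes all minimizers.

**Theorem 4** *Let $0<q<p\le1$, let $\Phi_0$ be any $d\times n$ matrix, and let $2d<s<n$. As $\Phi$ ranges over the matrices obtained by appending $s$ rows to $\Phi_0$,*

$$\Big(1-\frac{2d}s\Big)^{1/q}\le\frac{\sup_\Phi\operatorname{Err}_{p,q}(\Phi)}{R_q(\Phi_0)\,s^{1/q-1/p}}\le1+C\Big(\frac ds\Big)^{1-q/p},$$

*where $C$ depends only on $q$. The lower bound holds with appended rows of arbitrarily small norm.*

In Theorems 3 and 4, the signal depends on the matrix. Our last result shows that a loss of the same order can occur for a signal fixed in advance. Write $x_{(j)}$ for the $j$th largest modulus of an entry of $\mathbf x$.

**Theorem 5** *Let $0<q<p\le1$ and $0<\delta<1$. There are positive constants $c_0,c,C$, depending only on $p,q,\delta$, with the following property. Suppose that $m$ is even, $n\ge Cm$, and $k=\lfloor c_0m/\log(n/m)\rfloor\ge1$. Then there is a random $m\times n$ matrix $\Phi$ with independent, identically distributed columns such that, for each fixed $\mathbf x$ satisfying*

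$$x_{(j)}\le2j^{-1/p}\quad(j>k),\qquad x_{(m)}\ge m^{-1/p},\tag{7}$$

*with probability at least $1-C/m$ we have $\delta_{2k}(\Phi)\le\delta$ and, for every minimizer,*

$$\|\mathbf x-\mathbf x^q\|_2\ge c\,(m/k)^{1/q-1/p}\,k^{1/2-1/p}.$$

If $p<1$ and $\delta<1/\sqrt2$, Theorem 1 gives $\|\mathbf x-\mathbf x^1\|_2=O(k^{1/2-1/p})$ from the same data. The global $\ell_q$ minimizer is then worse than the $\ell_1$ minimizer by a factor of order at least $(\log(n/m))^{1/q-1/p}$.

We collect three auxiliary facts in §2 and prove Theorems 3–5 in §3. Some remarks follow in §4.

## 2 Preliminary Results

We often use the subadditivity of $\|\cdot\|_q^q$ for $q\le1$. We also use Hölder's inequality $\|v\|_q\le j^{1/q-1/p}\|v\|_p$, valid for $j$-sparse $v$ and $q\le p$.

The first lemma allows us to perturb an $\ell_q$ estimate at a cost measured in $\ell_p$.

**Lemma 1** *Let $0<q<1$ and $q\le p\le1$. For all real $s,t$,*

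$$|s+t|^q\ge(2-q)|s|-(1-q)s^2-2|t|^p.$$

**Proof.** Let $P(r)=(2-q)r-(1-q)r^2$. The convex function $r^{q-1}$ lies above its tangent at $1$, so $P(r)\le r^q$ for $r\ge0$. If $|t|\ge1$, then
$$|s+t|^q\ge|s|^q-|t|^q\ge P(|s|)-|t|^p.$$
If $|t|<1$, put $r=\min(|s|,|s+t|)$. Since $P'\le2$ on $[0,\infty)$,
$$|s+t|^q\ge P(r)\ge P(|s|)-2|t|\ge P(|s|)-2|t|^p.\qquad\blacksquare$$

The next two statements are standard.

**Lemma 2** *Let $\Phi$ have $m$ rows and let $0<p\le1$.*

*(a) For every $e$ there is an $m$-sparse $w$ with $\Phi w=\Phi e$ and $\|w\|_p\le\|e\|_p$.*

*(b) If $\operatorname{Null}(\Phi)\neq\{0\}$, then $R_p(\Phi)$ is attained at an $(m+1)$-sparse null vector.*

**Proof.** (a) Among the minimizers of $\|w\|_p$ subject to $\Phi w=\Phi e$, choose one with smallest support. If this support has more than $m$ elements, it contains the support of a null vector $v\ne0$. The function $\|w+tv\|_p^p$ is concave on the largest interval around $0$ on which no entry changes sign. It has an interior minimum, so it is constant there. At a finite endpoint the support shrinks, a contradiction.

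(b) The intersection of the null space with a closed orthant is a pointed polyhedral cone whose extreme rays are $(m+1)$-sparse. So a maximizing vector is a sum $h=\sum h^j$ of such null vectors from one orthant. We have $\|h\|_2\le\sum\|h^j\|_2$, while the reverse Minkowski inequality gives $\|h\|_p\ge\sum\|h^j\|_p$. Hence some $h^j$ is also maximizing. ∎

The third lemma passes from the $\ell_1$ quotient property of Wojtaszczyk [15] to its $\ell_q$ version. A passage of this kind is due to Saab and Yılmaz [12]. We give a proof by Maurey's sampling argument.

**Lemma 3** *Let $0<q<1$ and $D\ge1$, and let the columns of $H$ have Euclidean norm at most $2$. Suppose that every $y$ can be written as $Hv$ with $\|v\|_1\le D\sqrt k\,\|y\|_2$. Then every $y$ can be written as $Hw$ with $\|w\|_q\le C(D,q)\,k^{1/q-1/2}\|y\|_2$.*

**Proof.** Let $y\ne0$ and $s=\lceil16D^2k\rceil$. Sample $s$ indices independently with probabilities $|v_j|/\|v\|_1$. Let $v'$ be the average of the corresponding coordinate vectors, each multiplied by $\|v\|_1\operatorname{sign}v_j$. Then
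$$\mathbb E\|y-Hv'\|_2^2\le4\|v\|_1^2/s\le\|y\|_2^2/4.$$
So some $v'$ satisfies $\|y-Hv'\|_2\le\|y\|_2/2$ and $\|v'\|_q\le s^{1/q-1}D\sqrt k\,\|y\|_2$. Repeat with the residual and add the resulting vectors. The $q$th powers of their quasi-norms are bounded by a geometric series with ratio $2^{-q}$. ∎

## 3 Main Results and Proofs

Given $\mathbf x$, let $T$ index its $k$ largest entries, and put
$$e=\mathbf x-\mathbf x_T,\qquad h=\mathbf x^q-\mathbf x,\qquad u=h+e=\mathbf x^q-\mathbf x_T.$$
Then $\Phi h=0$ and $u_T=h_T$. If $\Phi w=\Phi e$, then $\mathbf x_T+w$ is feasible in (1), and so
$$\|\mathbf x_T\|_q^q-\|u_T\|_q^q+\|u_{T^c}\|_q^q\le\|\mathbf x^q\|_q^q\le\|\mathbf x_T\|_q^q+\|w\|_q^q.$$
Therefore

$$\|h+e\|_q^q-2\|h_T\|_q^q\le\|w\|_q^q\qquad\text{whenever }\Phi w=\Phi e.\tag{8}$$

The choice $w=e$ leads to the estimates of [11]. We will choose a better $w$, and we then need a lower bound for the left side that does not involve $\|e\|_q$.

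We first compare a null vector with a model vector having $k$ entries equal to $ab$ and $kN$ entries equal to $a$. The proof uses the representation of a polytope by sparse vectors from Cai and Zhang [2]. It also applies the restricted isometry property to differences of these vectors, as in Zhang and Li [16].

Put $\kappa=(1-\delta)/(1+\delta)$, and note that

$$N\ge\nu(b)\iff\kappa(b^2+N)\le N-1.\tag{9}$$

**Lemma 4** *Let $0<\delta<1$, $\delta_{2k}(\Phi)\le\delta$ and $0\ne h\in\operatorname{Null}(\Phi)$. Let $T_0$ index the $k$ largest entries of $h$. There are numbers $a>0$, $b\ge1$, $N\ge\nu(b)$ and a partition $\operatorname{supp}h=T_0\cup L\cup S$, with $|L|<k$, such that*

$$\|h_S\|_2^2\le a\|h_S\|_1,\qquad |h_i|\ge a\ \ (i\in L),\qquad |L|+\|h_S\|_1/a=kN,\tag{10}$$

$$\|h_{T_0}\|_2^2\le ka^2b^2,\qquad\|h\|_2^2\le ka^2(b^2+N).\tag{11}$$

**Proof.** Since $\delta<1$, the vector $h$ has more than $2k$ nonzero entries. By continuity there is $\tau>0$ with
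$$\sum_{i\notin T_0}\min(1,|h_i|/\tau)=k.$$
Let $L=\{i\notin T_0:|h_i|>\tau\}$ and $r=|L|$, and let $S$ be the rest of the support outside $T_0$. Then $S\neq\emptyset$, $r<k$, and $M:=\|h_S\|_1=(k-r)\tau$.

The vertices of $\{t\in[0,1]^S:\sum t_i=k-r\}$ have entries $0$ and $1$. Hence there is a random vector $v$, supported on $S$, with $\mathbb Ev=h_S$ and with exactly $k-r$ nonzero entries, all of modulus $\tau$. Set
$$g=h_{T_0\cup L},\qquad A=\|g\|_2^2,\qquad B=\|v\|_2^2=\tau M=\frac{M^2}{k-r},\qquad\Psi=\frac{\Phi}{\sqrt{1+\delta}}.$$
On $2k$-sparse vectors we have $\kappa\|z\|_2^2\le\|\Psi z\|_2^2\le\|z\|_2^2$.

If $v'$ is an independent copy of $v$, then $v-v'$ is $2k$-sparse. Thus
$$\mathbb E\|\Psi(v-h_S)\|_2^2=\tfrac12\mathbb E\|\Psi(v-v')\|_2^2\le\tfrac12\mathbb E\|v-v'\|_2^2=B-\|h_S\|_2^2.$$
Write the left side as $B-Z$, so that $\|h_S\|_2^2\le Z\le B$.

Let $Y=\|\Psi g\|_2^2$. For real $\alpha,\beta$, the vector $\alpha g+\beta v$ is $2k$-sparse. Taking expectations and using $\Psi h_S=-\Psi g$, we get
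$$\kappa(\alpha^2A+\beta^2B)\le(\alpha-\beta)^2Y+\beta^2(B-Z)\le\alpha^2A+\beta^2B.$$
The right inequality with $(\alpha,\beta)=(Z,-A)$ gives $Y\le AZ/(A+Z)$. The left inequality with $(\alpha,\beta)=(1,Z/B)$ then gives
$$\kappa\Big(A+\frac{Z^2}B\Big)\le\Big(1-\frac ZB\Big)^2\frac{AZ}{A+Z}+\frac{Z^2}{B}\Big(1-\frac ZB\Big)=\frac{Z(1-Z/B)}{A+Z}\Big(A+\frac{Z^2}B\Big).$$
That is,

$$\kappa\le\frac{Z(1-Z/B)}{A+Z}.\tag{12}$$

If $r=0$, we replace $Z$ by $\min(Z,\sqrt{AB})$. This preserves (12), because the derivative of its right side has the sign of $AB-2AZ-Z^2$. It also preserves $Z\ge\|h_S\|_2^2$, because
$$\|h_S\|_2^2\le M\|h_S\|_\infty\le M\sqrt{A/k}=\sqrt{AB}.$$

Now put $a=Z/M$. If $r=0$, then $a\le\sqrt{A/k}$. If $r\ge1$, then $a\le\tau<|h_i|$ on $L$, and hence also on $T_0$. In both cases $ka^2\le\|h_{T_0}\|_2^2$.

Define $N=(r+M/a)/k$, so that (10) holds. Define $b\ge0$ by $ka^2b^2=A-ra^2$. Since $A-ra^2\ge\|h_{T_0}\|_2^2$, we obtain $b\ge1$ and the first part of (11). The second part follows from $ka^2(b^2+N)=A+Z\ge\|h\|_2^2$. Finally, (12) reads
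$$\kappa\,ka^2(b^2+N)\le aM-(k-r)a^2=ka^2(N-1),$$
so $N\ge\nu(b)$ by (9). ∎

The next lemma is the required lower bound. The perturbation $e$ enters through its $\ell_p$ quasi-norm and does not affect the leading constant.

**Lemma 5** *Let $0<q<1$, $q\le p\le1$, $0<\delta<\delta^*(q)$ and $\delta_{2k}(\Phi)\le\delta$. There is $C=C(q,\delta)$ such that for all $h\in\operatorname{Null}(\Phi)$, all $e\in\mathbb R^n$ and all $T$ with $|T|\le k$,*

$$k^{1-q/2}\|h\|_2^q\le\Gamma^q\big(\|h+e\|_q^q-2\|h_T\|_q^q\big)+Ck^{1-q/p}\|e\|_p^q.\tag{13}$$

**Proof.** We may assume $h\ne0$. With the notation of Lemma 4, put
$$\omega=k^{-1/p}\|e\|_p,\qquad W=a\sqrt{b^2+N},\qquad X=a^q(N-b^q).$$
By (11), the left side of (13) is at most $kW^q$. The function $(b^2+N)^{q/2}/(N-b^q)$ decreases in $N$ for $N>b^q$. Since $N\ge\nu(b)$, the definition of $\Gamma$ gives

$$W^q\le\Gamma^qX.\tag{14}$$

Apply Lemma 1 with $s=h_i/a$ and $t=e_i/a$, and sum over $S$. By (10),
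$$\|(h+e)_S\|_q^q\ge a^{q-1}\|h_S\|_1-2ka^{q-p}\omega^p.$$
The set $T_0\cup L$ has at most $2k$ elements, so subadditivity and Hölder's inequality give
$$\|(h+e)_{T_0\cup L}\|_q^q\ge\|h_{T_0}\|_q^q+|L|a^q-2k\omega^q.$$
Also $\|h_T\|_q^q\le\|h_{T_0}\|_q^q\le ka^qb^q$ by (11). Together these yield

$$\|h+e\|_q^q-2\|h_T\|_q^q\ge k\big(X-2a^{q-p}\omega^p-2\omega^q\big).\tag{15}$$

Let $\rho=\max_{b\ge1}b^q/\nu(b)<1$, so that $Na^q\le X/(1-\rho)$. By (9), we have $N\ge1$ and $Na^2\ge\kappa W^2$. Thus $Na^p\ge(Na^2)^{p/2}\ge\kappa W^p$. Dividing these two bounds gives
$$2a^{q-p}\omega^p\le C_1X(\omega/W)^p,\qquad C_1=\frac2{\kappa(1-\rho)}>1.$$

Suppose first that $C_1\omega^q\le W^q$. Then $(\omega/W)^p\le(\omega/W)^q$, and (14) and (15) imply
$$\Gamma^q\big(\|h+e\|_q^q-2\|h_T\|_q^q\big)\ge k\big(W^q-C_1\omega^q-2\Gamma^q\omega^q\big).$$
Otherwise $\|h_T\|_q^q\le k^{1-q/2}\|h\|_2^q\le C_1k\omega^q$. Since $k\omega^q=k^{1-q/p}\|e\|_p^q$, inequality (13) holds in both cases with $C=C_1(1+2\Gamma^q)$. ∎

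**Proof of Theorem 3.** *Upper bound.* By Lemma 2(a) and Hölder's inequality, we may use (8) with
$$\|w\|_q^q\le m^{1-q/p}\sigma_k(\mathbf x)_p^q.$$
Lemma 5 then gives
$$k^{1-q/2}\|\mathbf x-\mathbf x^q\|_2^q\le\big(\Gamma^qm^{1-q/p}+Ck^{1-q/p}\big)\sigma_k(\mathbf x)_p^q.$$
This is the upper bound in (5).

*Lower bound.* Like Davies and Gribonval [4], we use a matrix with orthogonal rows and a one-dimensional null space. To a two-level vector we attach a long third level, which has substantial $\ell_q$ mass and little $\ell_p$ mass.

Let $b$ attain the maximum in (4). Write $\nu=\nu(b)$, $\Delta=\nu-b^q>0$ and $J=\lceil k\nu\rceil>k$. If $m<k+2J-1$, then $m/k\le2\nu+2$, and the lower bound is trivial for large $C$. Otherwise put $M=m+1-k-J\ge J$, and define $t\in(0,1]$ by
$$Mt^q=J+1-kb^q.$$
In $\mathbb R^{m+1}$, let
$$h=(\underbrace{b,\dots,b}_k,\underbrace{1,\dots,1}_J,\underbrace{t,\dots,t}_M),\qquad 
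\mathbf x=(\underbrace{b,\dots,b}_k,\underbrace{0,\dots,0}_J,\underbrace{t,\dots,t}_M).$$
Take the rows of $\Phi/\sqrt{1+\delta}$ to be an orthonormal basis of $h^\perp$. Then
$$\|\Phi z\|_2^2=(1+\delta)\Big(\|z\|_2^2-\frac{\langle z,h\rangle^2}{\|h\|_2^2}\Big).$$
For $2k$-sparse $z$ we have $\langle z,h\rangle^2\le k(1+b^2)\|z\|_2^2$. Moreover,
$$\|h\|_2^2\ge k(b^2+\nu)=k(1+b^2)\frac{1+\delta}{2\delta}.$$
Hence $\delta_{2k}(\Phi)\le\delta$.

The feasible vectors in (1) are $\mathbf x-\lambda h$ with $\lambda\in\mathbb R$, and
$$\|\mathbf x-\lambda h\|_q^q=(J+1)|1-\lambda|^q+J|\lambda|^q\ge J+|1-\lambda|^q.$$
So the unique minimizer is $\mathbf x^q=\mathbf x-h$. We also have
$$\sigma_k(\mathbf x)_p^q=M^{q/p}t^q\le M^{q/p-1}(k\Delta+2).$$
Consequently
$$K_{p,q}(k,m,\delta)^q\ge\frac{(b^2+\nu)^{q/2}}{\Delta+2/k}\Big(\frac Mk\Big)^{1-q/p}=\frac{k}{k+2/\Delta}\,\Gamma^q\Big(\frac Mk\Big)^{1-q/p}.$$
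Since $m-M\le k(1+\nu)$, subadditivity gives $(M/k)^{1-q/p}\ge(m/k)^{1-q/p}-(1+\nu)$. This proves (5).

*The formula for $\Gamma$.* For $b\ge1$, put $s=(1+b^2)/2$ and $\lambda=(1-\delta)/\delta$. Then $\nu(b)=1+\lambda s$ and $b^2+\nu(b)=s(1+\delta)/\delta$. The assumption on $q$ means that $\lambda-q\ge\lambda q/2$. Using concavity twice,
$$\nu(b)-b^q=1+\lambda s-(2s-1)^{q/2}\ge\lambda+(\lambda-q)(s-1)\ge\lambda s^{q/2}.$$
Equality holds at $b=1$, and (6) follows. ∎

**Proof of Theorem 4.** Write $R=R_q(\Phi_0)$ and $\alpha=1-q/p$.

*Lower bound.* By Lemma 2(b), choose a null vector $z\neq0$ of $\Phi_0$ with $\|z\|_2=R\|z\|_q$, whose support $U$ has at most $d+1$ elements. Choose a set $V$ of $s-d$ indices disjoint from $U$.

Let $w$ be an extreme point of the polytope of vectors supported on $V$ with $\Phi_0w=0$ and $\|w\|_\infty\le1$. At most $d$ indices in $V$ have $|w_i|<1$, since otherwise $w$ could be perturbed in both directions along a null vector. Thus $\mathbf x=s^{-1/p}w$ satisfies
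$$\|\mathbf x\|_p\le1,\qquad\|\mathbf x\|_q\ge s^{-1/p}(s-2d)^{1/q}.$$
Fix $0<\gamma<1$ and scale $z$ so that $\|z\|_q=\gamma\|\mathbf x\|_q$.

The set $I=U\cup V$ has at most $s+1$ elements. We can therefore append $s$ rows, supported on $I$ and as small as we please, whose common null space in $\mathbb R^I$ is spanned by $\mathbf x-z$. Since $\Phi_0(\mathbf x-z)=0$, the vector $z$ is feasible in (1).

Every feasible vector has the form $(1-\lambda)\mathbf x+\lambda z+v$, with $v$ supported outside $I$. Its cost is
$$|1-\lambda|^q\|\mathbf x\|_q^q+|\lambda|^q\|z\|_q^q+\|v\|_q^q.$$
Hence $z$ is the unique minimizer, and the error is at least $\|z\|_2=\gamma R\|\mathbf x\|_q$. Let $\gamma\to1$.

*Upper bound.* Let $\Phi$ be any extension and let $\|\mathbf x\|_p\le1$. Lemma 2(a) for $\Phi$ gives $\|\mathbf x^q\|_q^q\le(s+d)^\alpha$. The same lemma for $\Phi_0$ gives $\mathbf x'$ with $\Phi_0\mathbf x'=\Phi_0\mathbf x$, $\|\mathbf x'\|_p\le1$ and $\|\mathbf x'\|_q^q\le d^\alpha$.

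Both $\mathbf x^q-\mathbf x'$ and $\mathbf x-\mathbf x'$ lie in $\operatorname{Null}(\Phi_0)$. By Lemma 2(b), $R_p(\Phi_0)\le(d+1)^{\alpha/q}R$. Therefore
$$\|\mathbf x-\mathbf x^q\|_2\le R(s^\alpha+2d^\alpha)^{1/q}+2^{1/p}(2d)^{\alpha/q}R\le Rs^{\alpha/q}\Big(1+(3^{1/q}+2^{1/q})(d/s)^\alpha\Big).\qquad\blacksquare$$

For Theorem 5, we arrange that the tail of $\mathbf x$ has a cheap $\ell_q$ representation, and that every sufficiently cheap representation is large in $\ell_2$.

**Proof of Theorem 5.** Put
$$d=m/2,\qquad\theta=m^{-1/p},\qquad\mu=\theta(m/k)^{1/q},\qquad\beta=1/256.$$
Then $k\mu^q=m\theta^q$, and our goal is $\|h\|_2\ge c\sqrt k\,\mu$. The constants below are chosen in the order $c_0,\gamma,A,c,C$. Increasing $C$ makes $m/k$ as large as needed.

*The matrix.* Let $G,G'$ be $d\times n$ matrices with $N(0,1/d)$ entries. Let $B$ be the $d\times n$ matrix whose $j$th column has the entry $\xi_j$ in a uniformly random row $i_j$, and zeros elsewhere. Here $\xi_j$ equals $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. All these random variables are independent. Set
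$$\Phi=\begin{pmatrix}\eta(B+\varepsilon G')\\ G\end{pmatrix},\qquad\eta^2=\frac{\delta}{16k},\qquad\varepsilon=A\Big(\frac km\Big)^{1/q-1/2}.$$
We take $m/k$ so large that $\varepsilon\le1$ and $k\le m/64$. Note that $\varepsilon\sqrt k\,\mu=A\sqrt m\,\theta$.

*The tail.* Split $e=e'+e''$, where $e'$ contains the entries of $\mathbf x$ of ranks $k<j\le\gamma m$. By (7) and $q<p$, we can fix $\gamma>0$ so small that the first inequality below holds. The others follow from (7), with $C_2=C_2(p,\gamma)$:

$$\|e'\|_q^q\le\tfrac12\beta m\theta^q,\qquad\|e''\|_2\le C_2\sqrt m\,\theta,\qquad\|e\|_2\le3\sqrt k\,\mu\,(k/m)^{1/q-1/p}.\tag{16}$$

*Four events.* Each of the following fails with probability $O(1/m)$.

(i) $\delta_{2k}(G)\le\delta/2$ and $\delta_{2k}(G')\le\delta/2$.

By [1], this holds with probability $1-O(\exp(-c_\delta d))$ if $d\ge C_\delta k(1+\log(n/k))$. That condition is met when $c_0$ is small. For $2k$-sparse $v$ we then have
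$$\|(B+\varepsilon G')v\|_2^2\le(\sqrt{2k}+\sqrt2)^2\|v\|_2^2\le8k\|v\|_2^2.$$
Hence $\delta_{2k}(\Phi)\le\delta$. Splitting an arbitrary $v$ into blocks of $k$ entries in decreasing order of modulus also gives

$$\|G'v\|_2\le2\big(\|v\|_2+k^{-1/2}\|v\|_1\big).\tag{17}$$

(ii) For every $y\in\mathbb R^m$ there is $w$ with $Bw=0$, $(G'w,Gw)=y$ and $\|w\|_q\le C_3k^{1/q-1/2}\|y\|_2$, where $C_3=C_3(q,c_0)$.

We use the Gaussian quotient property [8, Theorem 11.19]. It states that there are absolute constants $D,c'>0$ such that, if $H$ is an $m\times n'$ matrix with independent $N(0,1/m)$ entries and $n'\ge2m$, then with probability at least $1-\exp(-c'm)$ every $y$ equals $Hv$ for some $v$ with
$$\|v\|_1\le D\sqrt{\frac{m}{1+\log(n'/m)}}\ \|y\|_2.$$
With exponentially high probability, at least $n/3$ indices have $\xi_j=0$. Condition on these indices and apply the quotient property to the corresponding columns of $\binom{G'}{G}/\sqrt2$. On (i), the columns of $\binom{G'}{G}$ have norm at most $2$, so Lemma 3 gives (ii).

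(iii) $\|G'e\|_2\le2\|e\|_2$, and each of $\|Ge''\|_2$, $\|G'e''\|_2$, $\|Be''\|_2$ is at most $2\|e''\|_2$.

For the Gaussian matrices this is the usual concentration bound. For $B$, we have $\|Be''\|_2^2\le\|e''\|_2^2+Q$, where
$$Q=\sum_{j\ne l}\xi_j\xi_le''_je''_l\,\mathbf 1_{\{i_j=i_l\}},\qquad\mathbb EQ^2\le\|e''\|_2^4/m.$$
Chebyshev's inequality applies.

(iv) At least $m/16$ entries of $B\mathbf x$ have modulus at least $\theta$.

Call a row occupied if it equals $i_j$ for one of the $m$ largest entries of $\mathbf x$ with $\xi_j\ne0$. Each row is occupied with probability $1-(1-1/m)^m>0.6$. By the bounded differences inequality, at least $d/2$ rows are occupied, with exponentially high probability.

Condition on all $i_j$ and $|\xi_j|$. The entries of $B\mathbf x$ are then independent. In an occupied row, the entry has modulus at least $\theta$ with probability at least $1/2$, since $\max(|t+x_j|,|t-x_j|)\ge|x_j|\ge\theta$ for every $t$. Hoeffding's inequality gives at least $d/8=m/16$ such rows.

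From now on, assume (i)–(iv).

*A cheap representation of the tail.* Apply (ii) to
$$y=(G'e''+\varepsilon^{-1}Be'',\ Ge'').$$
The resulting $w$ satisfies $\Phi w=\Phi e''$. By (iii), $\|y\|_2\le6\|e''\|_2/\varepsilon$, so (16) gives
$$\|w\|_q\le\frac{6C_2C_3}{A}\,m^{1/q}\theta.$$
Choose $A$ with $(6C_2C_3/A)^q=\beta/2$. Using $e'+w$ in (8), we find that $u=h+e$ satisfies

$$\|u\|_q^q\le2\|h_T\|_q^q+\beta k\mu^q.\tag{18}$$

*The error is large.* Choose $c\in(0,1)$ with $2c^q\le\beta$ and $16c^{1-q}<1/(12A)$. By (16), we may take $m/k$ so large that $\|e\|_2\le c\sqrt k\,\mu$.

Suppose that some minimizer has $\|h\|_2\le c\sqrt k\,\mu$. Then $\|h_T\|_q^q\le c^qk\mu^q$, and with (18) we obtain
$$\|u\|_q^q\le2\beta k\mu^q,\qquad\|u\|_2\le2c\sqrt k\,\mu.$$
Separating the entries of $u$ at the level $c\mu$ gives
$$\|u\|_1\le(c\mu)^{1-q}\|u\|_q^q+\frac{\|u\|_2^2}{c\mu}\le(c^{1-q}+4c)k\mu.$$
Thus, by (17) and (iii),

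$$\|G'h\|_2\le\|G'u\|_2+\|G'e\|_2\le(14c+2c^{1-q})\sqrt k\,\mu<\frac{\sqrt k\,\mu}{12A}.\tag{19}$$

On the other hand, $\Phi h=0$ implies
$$B\mathbf x=B\mathbf x_T+Bu+\varepsilon G'h.$$
The vector $B\mathbf x_T$ has at most $k\le m/64$ nonzero entries. Since $\|Bu\|_q^q\le\|u\|_q^q\le2\beta m\theta^q$, at most $4\beta m=m/64$ entries of $Bu$ have modulus at least $\theta/2$. By (iv), at least $m/32$ entries of $\varepsilon G'h$ therefore have modulus at least $\theta/2$. Hence
$$\|G'h\|_2\ge\frac{\sqrt m\,\theta}{12\varepsilon}=\frac{\sqrt k\,\mu}{12A},$$
which contradicts (19). ∎

## 4 Remarks

**Remark 4.1** The number $\Gamma$ also governs the case $p=q$. Combining Lemma 5 for $e=0$ with the inequality $\|h\|_q^q-2\|h_T\|_q^q\le2\sigma_k(\mathbf x)_q^q$ from [11, (20)] gives $K_{q,q}\le2^{1/q}\Gamma$.

For the converse, delete the third level of $h$ in the proof of Theorem 3. Let $\mathbf x$ keep the $k$ entries $b$ and $\lfloor(J-kb^q)/2\rfloor+1$ of the entries $1$. Again $\mathbf x^q=\mathbf x-h$, and now $\sigma_k(\mathbf x)_q^q\le(k\Delta+3)/2$. Adding zero rows if needed, we get
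$$K_{q,q}(k,m,\delta)^q\ge\frac{2k}{k+3/\Delta}\,\Gamma^q\qquad(m\ge k+J-1).$$
So $2^{1/q}\Gamma$ is the best constant in (3) with $p=q$ that is valid for all $k$ and $m$.

**Remark 4.2** The order in Theorem 3 does not depend on having nearly square matrices. The lower bound for Gelfand widths in [7] states that every $d\times n$ matrix with $d<n$ satisfies
$$R_q(\Phi_0)\ge c_q\min\Big\{1,\frac{1+\log(n/d)}{d}\Big\}^{1/q-1/2}.$$
Take any $\Phi_0$ with $\delta_{2k}<\delta$ and $k$ of order $d/\log(n/d)$. For each $s$ with $3d\le s<n$, Theorem 4 gives an extension with $m=d+s$ rows and $\delta_{2k}\le\delta$ for which the constant in (3) has order $(m/k)^{1/q-1/p}$.

**Remark 4.3** For Gaussian matrices with $k$ a small multiple of $m/\log(n/m)$, there is no loss at $p=1$, with high probability. Keep the $k$ largest entries of $e$, and apply Lemma 3 to the image of the rest, whose norm is $O(k^{-1/2}\|e\|_1)$. This gives a vector $w$ in (8) with $\|w\|_q=O(k^{1/q-1}\|e\|_1)$, and Lemma 5 yields (2) for $\mathbf x^q$.

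This agrees with [12]. Our examples show that a hypothesis beyond restricted isometry, such as the quotient property, is needed for this conclusion.

**Remark 4.4** We have not determined the leading constant when $k$ stays fixed and $m\to\infty$; inequality (5) locates it up to a factor $1+O(1/k)$. We also do not know whether an unbounded loss occurs for randomly subsampled Fourier matrices.

## References

[1] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin, A simple proof of the restricted isometry property for random matrices, Constr. Approx. 28 (2008), 253–263.

[2] T. T. Cai, A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, IEEE Trans. Inform. Theory 60 (2014), 122–132.

[3] E. Candès, The restricted isometry property and its implications for compressed sensing, C. R. Acad. Sci. Ser. I 346 (2008), 589–592.

[4] M. Davies, R. Gribonval, Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$, IEEE Trans. Inform. Theory 55 (2009), 2203–2214.

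[5] M. Davies, R. Gribonval, On Lp minimisation, instance optimality, and restricted isometry constants for sparse approximation, Proc. SAMPTA, 2009.

[6] S. Foucart, M.-J. Lai, Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$, Appl. Comput. Harmon. Anal. 26 (2009), 395–407.

[7] S. Foucart, A. Pajor, H. Rauhut, T. Ullrich, The Gelfand widths of $\ell_p$-balls for $0<p\le1$, J. Complexity 26 (2010), 629–640.

[8] S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkhäuser, 2013.

[9] R. Gribonval, M. Nielsen, Highly sparse representations from dictionaries are unique and independent of the sparseness measure, Appl. Comput. Harmon. Anal. 22 (2007), 335–355.

[10] Y. Hsia, R.-L. Sheu, On RIC bounds of compressed sensing matrices for approximating sparse solutions using $\ell_q$ quasi norms, arXiv:1312.3379, 2013.

[11] M.-J. Lai, L. Y. Liu, A new estimate of restricted isometry constants for sparse solutions, manuscript dated January 12, 2011.

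[12] R. Saab, Ö. Yılmaz, Sparse recovery by non-convex optimization – instance optimality, Appl. Comput. Harmon. Anal. 29 (2010), 30–48.

[13] Q. Sun, Recovery of sparsest signals via $\ell^q$-minimization, Appl. Comput. Harmon. Anal. 32 (2012), 329–341.

[14] M. Wang, W. Xu, A. Tang, On the performance of sparse recovery via $\ell_p$-minimization $(0\le p\le1)$, IEEE Trans. Inform. Theory 57 (2011), 7255–7278.

[15] P. Wojtaszczyk, Stability and instance optimality for Gaussian measurements in compressed sensing, Found. Comput. Math. 10 (2010), 1–13.

[16] R. Zhang, S. Li, Optimal RIP bounds for sparse signals recovery via $\ell_p$ minimization, Appl. Comput. Harmon. Anal. 47 (2019), 566–584.
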